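# Quantification Under Prior Probability Shift: the Minimax Risk of an Arbitrary Class and the Learned Ratio Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantification asks for the prevalence of a label in an unlabeled population, given labeled data with the same class-conditional distributions. Vaz, Izbicki and Stern showed that the ratio estimator attains the minimax rate when a function that separates the labels is known in advance. We remove this assumption and treat every class of distributions. When the unlabeled sample is no larger than the labeled one, we characterize the minimax risk, up to universal factors in the risk and in the number of labels. The risk is the expected reciprocal of a rescaled coding gain, which measures how well the labels can be compressed given the features. We also convert any estimator into a ratio estimator that matches its risk, up to these factors, at every pair of distributions. We then extend the results so that they (i) lose nothing in the risk when the unlabeled sample is much smaller and (ii) cover arbitrarily large unlabeled samples, under two modifications that cannot be dropped.

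## 1. Introduction

A public health agency may need the fraction of clinical notes in a hospital that report a disease, while its labeled notes come from another hospital. Estimating such a fraction is called quantification (Forman, 2008). The usual model is prior probability shift: the prevalence changes between the populations, but the distribution of the features given the label does not.

A standard method averages a score $g$ over the unlabeled sample and rescales the result by the averages of $g$ in the two labeled classes. Vaz, Izbicki and Stern (2019) call this the ratio estimator. Their main result is that its mean squared error has the optimal order $\max(n_L^{-1},n_U^{-1})$, where $n_L$ and $n_U$ count labeled and unlabeled instances. This optimality holds over the distributions that a *given* $g$ separates by a fixed amount. In practice the score must be learned, and learning it may be the hard part. The result says neither what the risk then is, nor whether a method that avoids scoring individual instances could do better.

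Other work addresses parts of these questions. Lipton et al. (2018), Garg et al. (2020) and Dussap et al. (2023) bound the error in terms of a given classifier or feature map. Hall and Titterington (1984), Tasche (2021) and Chow (2022) study asymptotic efficiency for fixed distributions. Tasche also discusses whether quantification needs a good classifier, and relates the two when the densities are known.

The closest finite-sample results concern likelihood-free testing, in which the prevalence is either 0 or 1. Gerber and Polyanskiy (2024) find its sample complexity for several particular classes. They also give general reductions between it and two-sample testing at constant error. Gerber et al. (2023a) show that classifier-based tests are nearly optimal in those classes, and Kumar et al. (2026) treat unequal samples on finite alphabets. Gerber et al. (2023b) allow mixtures under kernel separation, with bounds that differ in their dependence on the prevalence to be detected.

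Here we characterize the minimax risk of an *arbitrary* class, with no smoothness, dimension or separation condition. We also show that ratio estimators with learned scores attain it, so the approximate minimaxity proved by Vaz et al. for one class holds for all classes. We know of no earlier result of either kind.

Our constructions build on known ideas. One is an estimated Hájek projection (Hájek, 1968), related to the infinitesimal jackknife for bagging (Efron, 2014). Another averages sequential predictors, as in Yang and Barron (1999), and uses ghost-sample swaps, as in Catoni (2006). Aden-Ali et al. (2023) and Qian et al. (2024) give related conversions from transductive to inductive prediction. Lhéritier and Cazals (2018) use label codes as two-sample tests.

Section 2 treats arbitrary classes. Subsection 2.1 gives the lower bound and Subsection 2.2 the matching upper bound. Subsection 2.3 converts any estimator into a ratio estimator, and Subsection 2.4 gives examples. Section 3 contains the two extensions. The proofs are in the appendix.

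## 2. Quantification over an arbitrary class

Let $f=(P_0,P_1)$ be a pair of distributions on a measurable space $\mathcal X$, and let $P_t=(1-t)P_0+tP_1$. We write $Pg=\int g\,dP$, and $\mathbb V_t(g)$ for the variance of $g$ under $P_t$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

**Assumption 1 (Prior probability shift).** Data of size $(n,m)$, with $n,m\ge1$, consist of three independent i.i.d. samples: $n$ instances from $P_0$, $n$ from $P_1$, and $m$ unlabeled instances from $P_\theta$.

**Definition 1.** The maximal risk of an estimator $T$ at $f$, and the minimax risk of a nonempty class $\mathcal F$ of pairs, are
$$R(T,f)=\sup_{\theta\in[0,1]}\mathbb E_{f,\theta}(T-\theta)^2,\qquad M(\mathcal F;n,m)=\inf_T\sup_{f\in\mathcal F}R(T,f).$$

Randomization is allowed, but by Jensen's inequality it does not help. Whenever an estimator is given, we take it to be nonrandomized with values in $[0,1]$.

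### 2.1 Lower bound on the risk via label codes

A *fair sample* consists of independent pairs $(X_i,Y_i)$, where $Y_i$ is a fair coin and $X_i\sim P_{Y_i}$. A fair sample of size $n$ can be simulated from $n$ instances of each class.

**Definition 2 (Label code).** A code of length $n$ assigns measurably to each $x\in\mathcal X^n$ a probability mass function $q(\cdot\mid x)$ on $\{0,1\}^n$. Its gain on a fair sample is
$$G=\log\{1+2^nq(Y_1^n\mid X_1^n)\}.$$
For $m\le n$, let
$$B(\mathcal F;n,m)=\inf_q\sup_{f\in\mathcal F}\ \mathbb E_f\left[\frac1{1+(m/n)G}\right].$$

Up to $\log2$, the gain is the positive part of the number of nats that the code saves in describing the labels. Neither $\theta$ nor an unlabeled sample appears in $B$.

**Theorem 1.** For every class $\mathcal F$ and all $m\le n$,
$$M(\mathcal F;n,m)\ge c\,B(\mathcal F;12n,m).$$

Theorem 1 says that an estimator with risk $r$ yields a code that typically saves a number of nats of order at least $n/(mr)$, once $r$ is small. The next corollary is a convenient form for computing lower bounds.

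**Corollary 1.** Let $\pi$ be a finitely supported prior on $\mathcal F$. Let $I_N(\pi)$ be the mutual information between $X_1^N$ and $Y_1^N$ in a fair sample from $f\sim\pi$. For $m\le n$,
$$M(\mathcal F;n,m)\ge\frac{c}{1+(m/n)I_{12n}(\pi)}.$$

### 2.2 The learned ratio estimator and its theoretical properties

**Definition 3 (Learned ratio estimator).** Split the data into two parts. Use the first, possibly with randomization, to choose a score $g:\mathcal X\to\mathbb R$. Let $\bar g_0,\bar g_1,\bar g_U$ be the averages of $g$ over the three samples in the second part. The learned ratio estimator is
$$\widehat\theta_R=\max\left\{0,\min\left\{1,\frac{\bar g_U-\bar g_0}{\bar g_1-\bar g_0}\right\}\right\},$$
with value $1/2$ if the denominator vanishes. We write $M_R$ for the minimax risk restricted to these estimators.

**Theorem 2.** For every class $\mathcal F$ and all $m\le n$,
$$M(\mathcal F;5n,m)\le M_R(\mathcal F;5n,m)\le C\,B(\mathcal F;n,m).$$
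The score can be learned from the labeled data alone.

By Theorems 1 and 2, the quantities $M$, $M_R$ and $B$ agree up to universal factors in their values and in $n$. There are no logarithmic losses, even though mean squared error is sensitive to rare failures in learning the score.

**Remark 1.** The quantity $B$ also describes two-sample testing. Say that a test has level $e^{-\lambda}$ if, for every $x$, it rejects at most that fraction of all labelings. If its type II error on $\mathcal F$ is at most $\beta$, then the uniform code on its rejection region gives $B\le\beta+n/(m\lambda)$. Conversely, take a code whose objective in Definition 2 is $\beta$, and reject when $G\ge\lambda+\log2$. By Markov's inequality, this test has level $e^{-\lambda}$ and type II error at most $(2+m\lambda/n)\beta$.

**Remark 2.** Vaz et al. use labeled data with a fixed label probability $p\in(0,1)$. Such a sample of size $n$ can be simulated from ours. Conversely, one of size $C_pn$ contains $n$ instances of each class except with probability $1/n$. Since $B\ge1/(1+2m)$, Theorems 1 and 2 carry over with constants that depend on $p$.

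### 2.3 Choosing g by linearizing another estimator

A good score can be extracted from any estimator, without knowing the class.

**Definition 4 (Linearized score).** Let $T:\mathcal X^m\to[0,1]$, let $0<a<b<1$, and let $L\ge2$ be an integer. Take $m$ independent blocks, each with $L$ instances of each class. Let $\widehat P_{j,0}$ and $\widehat P_{j,1}$ be the empirical distributions in block $j$, and let $\widehat P_{j,t}=(1-t)\widehat P_{j,0}+t\widehat P_{j,1}$. The linearized score of $T$ is the function $g$ given by
$$g_{t,i}(x)=\int T(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_m)\prod_{j\ne i}\widehat P_{j,t}(dz_j),$$
$$g_t=\sum_{i=1}^mg_{t,i},\qquad g=\frac1{b-a}\int_a^bg_t\,dt .$$

The score records how $T$ responds when $x$ is inserted into artificial target samples. For an estimator that also uses labeled data, we hold those data fixed and draw the blocks independently of them.

**Theorem 3.** Let $T$ be any estimator of size $(n,m)$, and let $1\le k\le m$. Form its linearized score with $L=2$ and $[a,b]=[1/4,3/4]$. Compute the ratio on $k$ further instances of each sample. The resulting estimator has size $(n+2m+k,k)$, and
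$$R(\widehat\theta_R,f)\le C\,\frac mk\,R(T,f)\qquad\text{for every pair }f.$$
In particular, $M_R(\mathcal F;4n,m)\le C\,M(\mathcal F;n,m)$ for every $\mathcal F$ and all $m\le n$.

The comparison holds pair by pair, so the ratio estimator inherits any adaptivity of $T$. An estimator may exploit arbitrary interactions among the unlabeled instances. For $m\le n$, doing so gains at most constant factors over averaging a single score.

### 2.4 Examples

**Example 1 (A known score).** The class $\mathcal F_{g,K,\epsilon}$ of Vaz et al. requires $P_0g^2,P_1g^2\le K$ and $|P_1g-P_0g|\ge\epsilon$. Lemma 1 below bounds the risk by $CK/(\epsilon^2\min(n,m))$. A code of length $N$ has $G\le2N$, so Theorem 1 gives the lower bound $c/m$ for $m\le n$. For $m\ge n$, Theorem 5 below gives $c/n$, provided $\mathcal F_{g,K,4\epsilon/3}$ is nonempty. This recovers their rate.

**Example 2 (Separation in $L_1$).** Split $[0,1]$ into $D$ pairs of equal cells. Let $\mathcal C_D$ consist of the pairs in which $P_0$ is uniform on $[0,1]$ and $P_1$ is uniform on a set $A$ containing one cell from each pair. Their $L_1$ distance is 1.

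Under the uniform prior, the labels are uniform given the features unless two features fall in the same pair of cells. This familiar birthday argument gives $I_N\le N^3/D$. Let $D\to\infty$ in Corollary 1 and use monotonicity in $n$. For $\epsilon\le1$, the second class of Vaz et al., $\mathcal F_{\mathcal L_1,\epsilon}$, then has risk at least $c$ at all sample sizes.

Between these extremes, the cost of learning the score enters the rate. Let $\mathcal G$ consist of the pairs $P_y=N(\mu_y,I_d)$ in which $\mu_1-\mu_0$ has at most $s$ nonzero coordinates and Euclidean norm at least $\epsilon$.

**Proposition 1.** Let $1\le s\le d$, $0<\epsilon\le1$ and $m\le n$. Define
$$\Psi(u)=\min\left\{1,\ \frac1{m\epsilon^2}+\frac d{mn\epsilon^4}\,e^{-un\epsilon^2/s}\right\}.$$
Then $c\,\Psi(3)\le M(\mathcal G;n,m)\le M_R(\mathcal G;n,m)\le C\,\Psi(1/192)$.

## 3. Extensions of the minimax results

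### 3.1 Exact constant for small target samples

When $m$ is much smaller than $n$, the constant factors in Theorem 3 can be removed.

**Theorem 4.** For each $\eta\in(0,1)$ there are $C_\eta,r_\eta>0$, depending only on $\eta$, with the following property. For every estimator $T$ of size $(n,m)$, there is a learned ratio estimator of size at most
$$\big((1+\eta)n+C_\eta m,\ (1+\eta)m+2\big)$$
such that $R(\widehat\theta_R,f)\le R(T,f)$ for every pair $f$ with $R(T,f)\le r_\eta$.

Consider any sequence of classes for which $m/n\to0$ and the minimax risk tends to zero. By Theorem 4, learned ratio estimators attain the exact minimax risk with $1+o(1)$ times as much data. No local asymptotic normality or consistent density estimation is required.

### 3.2 Large target samples

When $m>n$, the unlabeled data can help in learning the score. We therefore let the code also see an independent sample of size $m$ from $P_\theta$, and define
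$$B^*_\kappa(\mathcal F;n,m)=\inf_q\ \sup_{f\in\mathcal F,\ \theta\in[\kappa,1-\kappa]}\mathbb E_{f,\theta}\left[\frac1{1+G}\right].$$
Let $M_\kappa$ and $M_{R,\kappa}$ be the minimax risks with $\theta\in[\kappa,1-\kappa]$. Let $\mathcal F^+$ consist of the pairs $(P_t,P_1)$ and $(P_0,P_{1-t})$ with $(P_0,P_1)\in\mathcal F$ and $0\le t\le1/4$. Suppose that $\mathcal F$ is defined by a convex set of distributions and separation $\epsilon$ in a seminorm. Then $\mathcal F^+$ lies in the same class with separation $3\epsilon/4$.

**Theorem 5.** For every class $\mathcal F$, all $m\ge n$ and all $0<\kappa\le1/2$,
$$M_{\kappa/4}(\mathcal F^+;n,m)\ge c\,\kappa^2B^*_\kappa(\mathcal F;12n,2m),$$
$$M_{R,\kappa}(\mathcal F;5n,3m)\le C\min\left\{B^*_\kappa(\mathcal F;n,m),\ \kappa^{-2}M_{\kappa/4}(\mathcal F^+;n,m)\right\}.$$

The enlargement cannot be dropped. For a single pair of distinct distributions, the minimax risk tends to zero as $m\to\infty$, while $B^*_\kappa(\mathcal F;n,m)\ge1/(1+2n)$. The next example shows that the endpoints $\theta\in\{0,1\}$ cannot be included either.

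**Example 3.** Take $\mathcal C_D$ with $D\ge(12n)^3$. At $\theta=0$ the unlabeled data are independent of $A$. The proof of Corollary 1 therefore gives $B^*_0(\mathcal C_D;12n,2m)\ge c$ for every $m$.

Over $\mathcal C_D^+$, the target density is $1+u$ on $A$ and $1-u$ elsewhere, with $u\ge3\theta/4$. For $m$ large enough, its histogram is uniformly within $n^{-1/2}/3$ of it, except with probability $1/n$. If the histogram is uniformly within $n^{-1/2}$ of 1, output 0, which errs by at most $2n^{-1/2}$. Otherwise, $A$ is the set on which the histogram exceeds 1, and we use the ratio estimator with $g=\mathbb I_A$. By Lemma 1, $M(\mathcal C_D^+;n,m)\le C/n$ for large $m$.

## 4. Final remarks

For every class of distributions, and $m\le n$, the minimax risk of quantification is determined by how well the labels can be compressed. A ratio estimator with a learned score attains this risk, and does so with the exact constant when $m=o(n)$ and the risk vanishes.

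For $m>n$, our characterization concerns interior prevalences and a small enlargement of the class. We do not have a formula that includes the endpoints in that range, nor an exact constant when $m$ is comparable to $n$. The results concern two labels, and we make no claim about computational efficiency.

## Appendix A. Proofs

For a square-integrable score $g$, let
$$\Delta(g)=P_1g-P_0g,\qquad\rho^2(g)=\frac{\Delta(g)^2}{4\mathbb V_{1/2}(g)},\qquad\ell_k(g)=\frac1{1+k\rho^2(g)},$$
with $0/0=0$. Here $\rho^2\le1$ is the squared correlation between $g(X)$ and a fair label. We write $\tilde y=2y-1$. For $0<t<1$,
$$(1-t)\mathbb V_0+t\mathbb V_1\le\mathbb V_t,\qquad\mathbb V_\theta\le\max\left\{\frac\theta t,\frac{1-\theta}{1-t}\right\}\mathbb V_t.\tag{1}$$
The first inequality follows from the law of total variance. The second holds because $P_\theta$ is at most the displayed multiple of $P_t$. We also use $\min(1,K/x)\le(K+1)/(1+x)$.

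**Lemma 1.** For a fixed $g$, and at least $k$ instances in each sample, $\mathbb E(\widehat\theta_R-\theta)^2\le7\ell_k(g)$.

*Proof.* We may assume $\Delta\ne0$. The untrimmed ratio minus $\theta$ equals $\Xi/\widehat\Delta$, where
$$\Xi=\bar g_U-(1-\theta)\bar g_0-\theta\bar g_1,\qquad\widehat\Delta=\bar g_1-\bar g_0.\tag{2}$$
We have $\mathbb E\Xi=0$. By (1), $\mathbb E\Xi^2\le4\mathbb V_{1/2}/k$ and $\operatorname{Var}\widehat\Delta\le2\mathbb V_{1/2}/k$. Hence the risk is at most
$$\frac{4\mathbb E\Xi^2}{\Delta^2}+\mathbb P\left(|\widehat\Delta-\Delta|>\frac{|\Delta|}2\right)\le\frac6{k\rho^2}.$$
It is also at most 1. ∎

**Lemma 2.** Let $g$ be the linearized score of $T:\mathcal X^m\to[0,1]$. Let $\mu(t)$ and $v(t)$ be the mean and variance of $T$ under $P_t^m$. Let $\gamma=\min(a,1-b,b-a)$, and let a bar denote the average of a function over $[a,b]$.

(i) $\displaystyle\mathbb E\Delta(g)=\frac{\mu(b)-\mu(a)}{b-a}$ and $\displaystyle\operatorname{Var}\Delta(g)\le\frac{7\{v(a)+v(b)+\bar v\}}{L\gamma^2}$.

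(ii) $\mathbb E\,\mathbb V_\theta(g)\le m\bar v\max\{\theta/a,(1-\theta)/(1-b)\}$ for every $\theta\in[0,1]$.

(iii) Let $\tau$ be continuous on $[a,b]$, with $\sigma=\{\tau(b)-\tau(a)\}/(b-a)\ne0$. Let $r(t)=P_t^m(T-\tau(t))^2$. For $1\le k\le m$,
$$\mathbb E\ell_k(g)\le\frac{Cm}{k\sigma^2\gamma^2}\{r(a)+r(b)+\bar r\}.$$

*Proof.* Fix $t\in[a,b]$, and let $E_i$ integrate coordinate $i$ against $P_t$. For $S\subseteq\{1,\dots,m\}$, let $T_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i\,T$. These are the Hoeffding components (Hoeffding, 1948; Efron and Stein, 1981). They satisfy $T=\sum_ST_S$ pointwise. Each $T_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. With norms in $L^2(P_t^m)$, $\sum_{S\ne\emptyset}\|T_S\|^2=v(t)$.

Define the centered random signed measures
$$\zeta_j=\widehat P_{j,t}-P_t,\qquad\xi_j=(\widehat P_{j,1}-P_1)-(\widehat P_{j,0}-P_0).$$
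By (1), for every bounded $\phi$,
$$\mathbb E(\zeta_j\phi)^2\le\frac{P_t\phi^2}L,\qquad\mathbb E(\xi_j\phi)^2\le\frac{P_t\phi^2}{L\gamma}.\tag{3}$$
For a product of such measures from distinct blocks, the factors in (3) multiply. This follows by conditioning on all blocks but one and using Fubini's theorem. Write $\zeta_S=\bigotimes_{j\in S}\zeta_j$.

Up to a term that does not depend on $x$,
$$g_{t,i}(x)=\sum_{S\ni i}(\zeta_{S\setminus i}T_S)(x).\tag{4}$$
For each $x$, the summands are orthogonal random variables. Indeed, for two different sets, some block appears in exactly one of the summands, and integrating out that block gives zero. Thus $\mathbb E\,\mathbb V_t(g_{t,i})\le\sum_{S\ni i}L^{1-|S|}\|T_S\|^2$. By Cauchy–Schwarz, and because $j2^{1-j}\le1$ for integers $j\ge1$,
$$\mathbb E\,\mathbb V_t(g_t)\le m\sum_S|S|L^{1-|S|}\|T_S\|^2\le m\,v(t).$$
Convexity of the variance and (1) now give (ii).

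For (i), define the random polynomial $U(t)=\int T\,d\bigotimes_j\widehat P_{j,t}$. Then $U(t)-\mu(t)=\sum_{S\ne\emptyset}\zeta_ST_S$, which has mean zero and second moment at most $v(t)/L$. Differentiating the product measure gives $U'(t)=\sum_i(\widehat P_{i,1}-\widehat P_{i,0})g_{t,i}$. Since $\xi_i$ has total mass zero, (4) yields
$$U'(t)-\Delta(g_t)=\sum_i\xi_ig_{t,i}=\sum_{S\ne\emptyset}\ \sum_{i\in S}(\xi_i\otimes\zeta_{S\setminus i})T_S.$$
The terms of the outer sum are centered and orthogonal, for the same reason as before. By Cauchy–Schwarz, (3) and $j^22^{1-j}\le9/4$,
$$\mathbb E\{U'(t)-\Delta(g_t)\}^2\le\frac1{L\gamma}\sum_S|S|^2L^{1-|S|}\|T_S\|^2\le\frac{9v(t)}{4L\gamma}.$$
Part (i) follows from Jensen's inequality, the bound $(x+y+z)^2\le3(x^2+y^2+z^2)$, and the identity
$$\Delta(g)=\frac{U(b)-U(a)}{b-a}-\frac1{b-a}\int_a^b\{U'(t)-\Delta(g_t)\}\,dt.$$

Finally, $r=v+(\mu-\tau)^2$, so (i) gives $\mathbb E(\Delta(g)-\sigma)^2\le C\gamma^{-2}\{r(a)+r(b)+\bar r\}$. Part (iii) follows from Markov's inequality, (ii), and
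$$\ell_k(g)\le\mathbb I\left\{|\Delta(g)-\sigma|>\frac{|\sigma|}2\right\}+\frac{16\,\mathbb V_{1/2}(g)}{k\sigma^2}.\qquad∎$$

The bound in (iii) is linear in $r$. It can therefore be averaged over any independent data on which $T$ depends. In particular, take $\tau(t)=t$. The score of Theorem 3 then satisfies
$$\mathbb E\ell_k(g)\le C\,\frac mk\,R(T,f),\qquad1\le k\le m.\tag{5}$$

**Lemma 3.** Suppose that a nonrandomized rule learns a bounded score $g$ from at most $4n$ instances of each class, and possibly an unlabeled sample. There is a code of length $12n$, using the same unlabeled sample, such that for all $f$, $\theta$ and $1\le k\le n$,
$$\mathbb E\left[\frac1{1+kG/(12n)}\right]\le C\,\mathbb E\ell_k(g).$$

*Proof.* Code the first $10n$ labels uniformly. If either label occurs fewer than $4n$ times among them, code the rest uniformly too. By Chebyshev's inequality, this has probability at most $5/(2n)$. That is at most $5\,\mathbb E\ell_k(g)$, because $\ell_k\ge1/(2n)$.

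Otherwise, learn $g$ from the first $4n$ instances of each class. Renumber the remaining $N=2n$ instances from 1. Let
$$u_i=g(X_i)-\frac1N\sum_jg(X_j),\qquad Q(y)=\frac{\sum_i\tilde y_iu_i}{\|u\|_2},$$
with $Q=0$ if $u=0$. Code their labels with probability proportional to $e^{Q(y)^2/4}$.

For uniform $y$ and an independent standard normal $Z$,
$$\mathbb Ee^{Q^2/4}=\mathbb Ee^{ZQ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
Since $1+z^2/\sqrt2\ge z$ for all $z$, the gain satisfies
$$G\ge\log\left(1+e^{Q(Y)^2/4}/\sqrt2\right)\ge Q(Y)^2/8.$$

Condition on $g$, and assume $\Delta\ne0$, since otherwise $\ell_k=1$. The sample covariance $\widehat K=\sum_i\tilde Y_iu_i/(N-1)$ has mean $\Delta/2$. It is a U-statistic with kernel $(\tilde y-\tilde y')(g(x)-g(x'))/2$. Its variance is at most $2/N$ times that of the kernel (Hoeffding, 1948), and hence at most $4\mathbb V_{1/2}/N$. Therefore $\mathbb P(|\widehat K|<|\Delta|/4)\le16/(N\rho^2)$. Outside this event,
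$$\frac1G\le\frac{128\|u\|_2^2}{(N-1)^2\Delta^2}.$$
Also, $\mathbb E\|u\|_2^2=(N-1)\mathbb V_{1/2}$. The required conditional expectation is thus at most $\min\{1,C/(k\rho^2)\}\le C\ell_k(g)$. ∎

**Proof of Theorem 1.** Let $T$ have size $(n,m)$. Its score in (5) uses $n+2m\le4n$ instances of each class and no unlabeled data. Apply Lemma 3 with $k=m$. Take the supremum over $f$, and then the infimum over $T$. ∎

**Proof of Corollary 1.** Under the product of the marginal laws of the features and the labels, every code has $\mathbb Ee^G=2$. The variational inequality for relative entropy gives $\mathbb E_\pi G\le I_{12n}(\pi)+\log2$. Apply Jensen's inequality and Theorem 1. ∎

**Lemma 4.** Let $q$ be a code of length $n$, possibly using an unlabeled sample. There is a rule that learns a bounded score $g$ from a fair sample of size $4n$, and two independent copies of any unlabeled sample that $q$ uses, such that for all $f$, $\theta$ and $1\le k\le n$,
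$$\mathbb E\ell_k(g)\le C\beta,\qquad\text{where }\beta=\mathbb E\left[\frac1{1+kG/n}\right].$$

*Proof.* The code may use later features to predict earlier labels, so the usual martingale argument does not apply. We first obtain an exponential inequality by swapping instances with a second sample.

For $|u|\le1$,
$$\sqrt{1+u}=1+\frac u2-\frac{u^2}{2(1+\sqrt{1+u})^2}\le1+\frac u2-\frac{u^2}{12}.$$
Hence, for $|g|\le1$ and one fair instance,
$$\log\mathbb E\sqrt{1+\tilde Yg(X)}\le\psi(g):=\frac{\Delta(g)}4-\frac{P_{1/2}g^2}{12}\le\frac34\rho^2(g).\tag{6}$$
The last step maximizes $|\rho|z/2-z^2/12$ over $z=\mathbb V_{1/2}(g)^{1/2}$. The functional $\psi$ is concave.

Condition on the unlabeled sample, and let $q'=(q+2^{-n})/2$. For a labeled sequence $w=((x_i,y_i))_{i\le n}$, define
$$g_i^w(x)=2q'(Y_i=1\mid y_1^{i-1};\,x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_n)-1.$$
This function takes values in $(-1,1)$ and does not depend on $w_i$. By the chain rule,
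$$G(w)-\log2=\sum_i\log\{1+\tilde y_ig_i^w(x_i)\}.\tag{7}$$

Let $W$ and $W'$ be independent fair samples of size $n$, and let
$$\Lambda(W,W')=\sum_i\left[\tfrac12\log\{1+\tilde Y_i'g_i^W(X_i')\}-\psi(g_i^W)\right].$$
Given $W$, the summands are independent, so (6) gives $\mathbb Ee^\Lambda\le1$.

For $\omega\subseteq\{1,\dots,n\}$, obtain $(W^\omega,W'^\omega)$ by exchanging $W_i$ and $W_i'$ for each $i\in\omega$. This preserves the joint law. Let $\bar\Lambda$ be the average of $\Lambda(W^\omega,W'^\omega)$ over $\omega$. By Jensen's inequality, $\mathbb Ee^{\bar\Lambda}\le1$.

Let $\bar G$ be the average of $G(W^\omega)$ over $\omega$, and let $g^*$ be the average of $g_i^{W^\omega}$ over $i$ and $\omega$. Toggling $i$ in $\omega$ exchanges $W_i^\omega$ and $W_i'^\omega$, and leaves $g_i^{W^\omega}$ unchanged. By (7), the logarithmic terms in $\bar\Lambda$ therefore sum to $(\bar G-\log2)/2$. Concavity of $\psi$ gives
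$$\mathbb E\exp\{\bar G/2-n\psi(g^*)\}\le\sqrt2.$$

Run this construction twice independently. Set $g=(g_1^*+g_2^*)/2$ and $H=\bar G_1+\bar G_2$. By concavity and (6),
$$\mathbb E\exp\{H/2-\tfrac32n\rho^2(g)\}\le2.\tag{8}$$
Jensen's inequality also gives $\mathbb E(1+k\bar G_j/n)^{-1}\le\beta$ for $j=1,2$. Since $k\le n$, it follows that $\mathbb P(\bar G_j\le u)\le(1+u)\beta$ for $u\ge0$.

If $n\rho^2(g)\ge H/6$, then $\ell_k(g)\le6/(1+k\bar G_1/n)$. This event contributes at most $6\beta$. On its complement, the exponential in (8) is at least $e^{H/4}$. Hence
$$\mathbb P\{n\rho^2(g)<H/6\}\le\mathbb P(H\le u)+2e^{-u/4}\le(1+u)^2\beta^2+2e^{-u/4}.$$
Take $u=4\log(1/\beta)$. The right side is at most $C\beta$, because $\beta\{1+4\log(1/\beta)\}^2$ is bounded on $(0,1]$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $k=m$ to an arbitrary code. Then apply Lemma 1 to the remaining $n$ instances of each class and the unlabeled sample. Take the supremum over $f$, and then the infimum over codes. ∎

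**Proof of Theorem 3.** Combine (5) with Lemma 1. ∎

**Proof of Proposition 1.** For the lower bound, we use the standard second moment calculation (Ingster and Suslina, 2003). Let $\mu_1=-\mu_0=\mu$, with $\|\mu\|_2=\epsilon/2$. The mutual information is at most the relative entropy from the law under which the features are standard normal and independent of the labels. Thus, for independent draws $\mu,\mu'$ from the prior,
$$I_{12n}\le\log\mathbb E\exp(12n\langle\mu,\mu'\rangle).$$
A point prior gives $I_{12n}\le3n\epsilon^2$. For a second prior, take $s$ disjoint blocks of $D=\lfloor d/s\rfloor\ge d/(2s)$ coordinates. In each block, independently give one uniformly chosen coordinate the value $\pm\epsilon/(2\sqrt s)$, with a fair sign. With $x=3n\epsilon^2/s$,
$$I_{12n}\le s\log\left(1+\frac{\cosh x-1}D\right)\le\frac{s^2x^2e^x}d=\frac{9n^2\epsilon^4}d\,e^{3n\epsilon^2/s}.$$
Corollary 1, applied to both priors, gives the lower bound.

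For the upper bound, assume $n\ge2$, since otherwise $\Psi=1$. Use $n'=\lfloor n/2\rfloor$ instances of each class to form
$$Z=\sqrt{n'/2}\,(\bar X_1-\bar X_0)\sim N(\nu,I_d),\qquad\nu=\sqrt{n'/2}\,(\mu_1-\mu_0).$$
Then $\|\nu\|_2^2\ge A:=n'\epsilon^2/2\ge n\epsilon^2/6$. Let $\lambda=\sqrt{A/s}/4$, $w_j=\operatorname{sign}(Z_j)(|Z_j|-\lambda)_+$ and $g(x)=\langle w,x\rangle$. Except with probability $16/A$,
$$\langle w,\nu\rangle\ge\langle Z,\nu\rangle-\lambda\sqrt s\|\nu\|_2\ge\|\nu\|_2^2/2.$$
Since $|w_j|\le|\nu_j|+(|Z_j-\nu_j|-\lambda)_+$, we have $\mathbb E\|w\|_2^2\le2\|\nu\|_2^2+2de^{-\lambda^2/2}$. Moreover, $\rho^{-2}(g)=1+2n'\|w\|_2^2/\langle w,\nu\rangle^2$. Hence
$$\mathbb E\ell_k(g)\le\frac{16}A+\frac1k\left\{1+\frac{16n'}A+\frac{16n'd}{A^2}e^{-A/(32s)}\right\}.$$
Apply Lemma 1 with $k=\min(m,n-n')\ge m/2$. ∎

For Theorem 4, fix $\eta$. Choose $h\le\min(\eta/2,1/10)$ such that $1/h$ is an even integer and
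$$\frac{1+4h}{(1-h)^2(1-3h)}\left(\frac1{1+\eta/2}+h\right)\le1-3h.\tag{9}$$
Let $\Gamma=\{0,h^2,2h^2,\dots,1\}$. Let $\nu$ be the equal mixture of the uniform distributions on $[0,1]$ and on $\Gamma$. Define
$$a_\theta=(1-3h)\theta+h,\qquad\mathcal I_\theta=[a_\theta-2h^2,\ a_\theta+h+2h^2]\subseteq[0,1].$$

**Lemma 5.** For $T:\mathcal X^m\to[0,1]$, let $r(t)=P_t^m(T-t)^2$ and $e=\int r\,d\nu$. Let $r_\theta^*$ be the average of $r$ over $\mathcal I_\theta$. There are $e_*,K>0$, depending only on $\eta$, and a learned ratio estimator built from $T$, of size at most $(Km,(1+\eta)m+2)$, with the following property. At every $(f,\theta)$, its risk is at most $Ke$. If $e\le e_*$, its risk is at most $(1-3h)r_\theta^*+he$.

*Proof.* In this proof, $C_h$ depends only on $h$. Since $1/4,3/4\in\Gamma$, Lemmas 1 and 2(iii) give a pilot estimator $\tilde\theta$ with risk at most $C_he$. It uses at most $3m$ instances of each class and $\lceil hm\rceil$ unlabeled instances.

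Let $a$ be $a_{\tilde\theta}$ rounded down to $\Gamma$, and let $b=a+h$. Then $a,b\in\Gamma\cap[h,1-h]$. Using fresh data, form the linearized score $g$ on $[a,b]$, with an integer $L\ge1/h$ to be chosen. Compute the ratio from $Lm$ further instances of each class and $m'=\lceil(1+\eta/2)m\rceil$ further unlabeled instances. In the notation of (2),
$$\mathbb E(\widehat\theta_R-\theta)^2\le\frac{\mathbb E\,\mathbb V_\theta(g)}{(1-h)^2}\left(\frac1{m'}+\frac1{Lm}\right)+\mathbb P(|\widehat\Delta-1|>h).\tag{10}$$

Suppose that $|\tilde\theta-\theta|\le h^2$. Then $[a,b]\subseteq\mathcal I_\theta$, $a\ge(1-3h)\theta$ and $1-b\ge(1-3h)(1-\theta)$. Lemma 2(ii) gives
$$\mathbb E[\mathbb V_\theta(g)\mid\tilde\theta]\le\frac{1+4h}{1-3h}\,m\,r_\theta^*.$$
The complementary event has probability at most $C_he$. On it, the conditional expectation is at most $C_hme$.

For every value of the pilot, Lemma 2 gives
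$$\big|\mathbb E[\widehat\Delta\mid\tilde\theta]-1\big|\le C_h\sqrt e,\qquad\operatorname{Var}(\widehat\Delta\mid\tilde\theta)\le C_he/L.$$
If $e$ is small enough that the first bound is at most $h/2$, then the probability in (10) is at most $C_he/L$. By (9), the risk is then at most
$$(1-3h)r_\theta^*+C_he^2+C_he/L.$$
Choose $L$ large and $e_*$ small, so that the last two terms total at most $he$ for $e\le e_*$. This proves the second bound. The first follows from $r_\theta^*\le2e/h$ when $e\le e_*$, and from $1\le e/e_*$ otherwise. ∎

**Proof of Theorem 4.** We apply Lemma 5 conditionally on the labeled data of $T$. To do so, we must avoid the rare labeled samples for which $e>e_*$.

Let $J=\lceil1/\eta\rceil+1$. Take $J$ independent folds, each with $\lceil n/(J-1)\rceil$ instances of each class. Let $T_j$ be $T$ with its labeled data taken from a fixed set of positions outside fold $j$. Let $e_j$ be the corresponding value of $e$. With $r=R(T,f)$, we have $\mathbb Ee_j\le r$. The quantity $r_\theta^*$ for $T_1$ also has mean at most $r$.

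We use the following case of Finner's (1992) inequality. If each event $A_j$ is determined by $J$ independent variables and does not depend on the $j$th, then $\mathbb P(\bigcap_jA_j)\le\prod_j\mathbb P(A_j)^{1/(J-1)}$. With Markov's inequality, this gives
$$\mathbb P\big(\min_je_j>\alpha\big)\le(r/\alpha)^{J/(J-1)}\qquad\text{for all }\alpha>0.\tag{11}$$

Fix $\alpha\le e_*/3$. Draw $t\sim\nu$, simulate a sample from $P_t^m$ using fresh labeled data, and evaluate $(T_j-t)^2$ on it. Let $\hat e_j$ be the average over $\lceil J/\alpha^3\rceil$ independent repetitions. By Chebyshev's inequality, the event $V=\{\max_j|\hat e_j-e_j|\le\alpha\}$ has probability at least $1-\alpha$ given the folds.

Set $\hat\jmath=1$ if $\hat e_1\le2e_*/3$. Otherwise, let $\hat\jmath$ minimize $\hat e_j$. Apply Lemma 5 to $T_{\hat\jmath}$ on fresh data. The result is a learned ratio estimator of the stated size.

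Let $A=\{\hat\jmath=1,\ e_1\le e_*\}$. On $V\setminus A$ we must have $\hat e_1>2e_*/3$. On that event, therefore, $e_1>e_*/3$ and $e_{\hat\jmath}\le\min_je_j+2\alpha$. On $V^c$, bound $e_{\hat\jmath}$ by $\sum_je_j$. Using (11) and $e_{\hat\jmath}\le1$,
$$\mathbb E[e_{\hat\jmath}\,\mathbb I_{A^c}]\le\alpha Jr+\frac{9\alpha r}{e_*}+(r/\alpha)^{J/(J-1)}.$$
By Lemma 5, the risk at any $\theta$ is at most $(1-2h)r$ plus $K$ times this bound. Choose $\alpha$ so that $K\alpha(J+9/e_*)\le h$. Then choose $r_\eta$ so that $K(r/\alpha)^{J/(J-1)}\le hr$ for all $r\le r_\eta$. The risk is at most $r$. ∎

**Proof of Theorem 5.** The bound $M_{R,\kappa}(\mathcal F;5n,3m)\le CB^*_\kappa(\mathcal F;n,m)$ follows from Lemmas 4 and 1 with $k=n$.

For the other bounds, let $T$ have maximal risk $r$ over $\mathcal F^+\times[\kappa/4,1-\kappa/4]$. There are now too few labels to simulate a target sample. We therefore linearize $T$ in one of its labeled samples.

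First compute a pilot $\tilde\theta$ by running $T$ on a data set of size $(n,m)$. If $\tilde\theta\in\{0,1\}$, set $g=0$. Suppose that $0<\tilde\theta\le1/2$. Supply $T$ with a fresh class-1 sample and a fresh unlabeled sample, and regard it as a function of its $n$ class-0 instances. Let $g$ be the linearized score of this function, with $L=2$ and $[a,b]=[\tilde\theta/4,\tilde\theta/2]$. If $1/2<\tilde\theta<1$, exchange the roles of the labels, replacing $T$, $\theta$ and $\tilde\theta$ by one minus themselves. The rule uses at most $4n$ instances of each class and $2m$ unlabeled instances.

Fix $f\in\mathcal F$ and $\theta$ with $\delta=\min(\theta,1-\theta)\ge\kappa$. Except with probability $4r/\delta^2$, we have $|\tilde\theta-\theta|\le\delta/2$. Condition on such a pilot, and by symmetry assume $\tilde\theta\le1/2$. Then $\theta\le3/4$ and $\delta/2\le\tilde\theta\le3\delta/2$. It follows that $\gamma\ge\delta/8$ and $b\le\min(1/4,3\delta/4)$.

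For $t\in[a,b]$, the pair $(P_t,P_1)$ belongs to $\mathcal F^+$, and
$$P_\theta=\{1-\tau(t)\}P_t+\tau(t)P_1,\qquad\tau(t)=\frac{\theta-t}{1-t}\in[\delta/4,\theta].$$
So, when its class-0 sample comes from $P_t$, $T$ estimates $\tau(t)$ with risk at most $r$. The slope satisfies
$$|\sigma|=\frac{1-\theta}{(1-a)(1-b)}\ge\frac14.$$
Apply Lemma 2(iii) with $n$ in place of both $m$ and $k$, and average over the two samples held fixed. Adding the failure probability of the pilot gives $\mathbb E\ell_n(g)\le Cr/\kappa^2$.

Lemma 3 now gives $B^*_\kappa(\mathcal F;12n,2m)\le Cr/\kappa^2$. Lemma 1 gives $M_{R,\kappa}(\mathcal F;5n,3m)\le Cr/\kappa^2$. Take the infimum over $T$. ∎

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. arXiv:2304.09167, 2023.

O. Catoni. PAC-Bayesian inductive and transductive learning. arXiv:math/0605793, 2006.

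B. T. W. Chow. A semiparametric efficient approach to label shift estimation and quantification. arXiv:2211.04274, 2022.

B. Dussap, G. Blanchard and B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

B. Efron. Estimation and accuracy after model selection. *Journal of the American Statistical Association*, 109, 2014.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

G. Forman. Quantifying counts and costs via classification. *Data Mining and Knowledge Discovery*, 17, 2008.

S. Garg, Y. Wu, S. Balakrishnan and Z. C. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085, 2023a.

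P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun. Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043, 2023b.

P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024. arXiv:2211.01126.

J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 39, 1968.

P. Hall and D. M. Titterington. Efficient nonparametric estimation of mixture proportions. *Journal of the Royal Statistical Society B*, 46, 1984.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Y. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

G. Kumar, Y. Pote and J. Scarlett. Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798, 2026.

A. Lhéritier and F. Cazals. A sequential non-parametric multivariate two-sample test. *IEEE Transactions on Information Theory*, 64, 2018.

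Z. C. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

J. Qian, A. Rakhlin and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

D. Tasche. Minimising quantifier variance under prior probability shift. arXiv:2107.08209, 2021.

A. F. Vaz, R. Izbicki and R. B. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *Journal of Machine Learning Research*, 20(79), 2019.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
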